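# A Short Proof that InfoNCE Induces a Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Betser, Gofer, Levi and Gilboa (2026) proved that, under an alignment assumption, the uniform law on the sphere is asymptotically optimal for the population InfoNCE loss with a vanishing regularizer. Their proof relies on the Wang–Isola uniformity theorem, Lévy's isoperimetric inequality, and a data-processing inequality for maximal correlation. We prove the full theorem without assuming any of these. The main step reweights a law by the reciprocal of its kernel average and expands a square. This proves the uniformity theorem in four lines. The other two steps are a conditional variance computation and an average over signs. The argument also shows that the unspecified universal constant in the theorem can be taken to be $1/2$, which is best possible.

## 1 Introduction

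The InfoNCE loss (van den Oord et al., 2018) rewards an encoder for matching two views of one sample and for separating unrelated samples. Representations trained with it often look Gaussian. Betser et al. (2026) explain this at the population level. Their main result, Theorem 1 of that paper, shows that a regularizer of weight $O(1/d)$ makes the uniform law on $\mathbb S^{d-1}$ optimal, provided this law attains the alignment allowed by the augmentations. Gaussian representations then follow from the relation between spherical and normal laws.

The last step of their proof is short, but it draws on a variational theorem for a nonlinear functional of measures and on concentration of measure. This raises a question: *how much of that background does the theorem need?*

We show that the exponential series, Jensen's inequality and the scalar bounds
$$
2ab\le a^2+b^2,\qquad \log x\le x-1,\qquad \cosh x\le e^{x^2/2}
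$$
are enough. We keep the plan of Betser et al., which compares the alignment, uniformity and entropy terms, and replace the proof of each comparison. Our **main contributions** are:

- **Uniformity from one square.** A direct computation shows that the uniform law minimizes the uniformity term (Lemma 1). It needs no compactness, perturbation or smoothing argument.
- **A self-contained proof.** The entire proof of the theorem consists of Proposition 1, Lemmas 1 and 2, and the two displays following Theorem 1.
- **The best constant.** A regularization weight of $2\alpha(1-\eta_2)/d$ suffices. The factor $2/d$ cannot be lowered uniformly in the temperature (Proposition 2).

## 2 Related Work

**Gaussian structure under InfoNCE.** The setting, the main theorem, the alignment bound and the Gaussian conclusions are due to Betser et al. (2026). Ahnouch and Elaachak (2026) observe that the radial law in that theorem is inherited from the regularizer. Zhao et al. (2026) bound the excess InfoNCE loss from above by kernel discrepancies. They also record the uniformity inequality as an auxiliary lemma, whose proof we have not compared with ours.

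**Uniformity on the sphere.** Lemma 1 is due to Wang and Isola (2020). They obtain a minimizer by compactness, perturb it to show that its potential is almost surely constant, and then solve a kernel energy problem. Lu and Steinerberger (2020, Proposition 4) give a shorter argument. They write the kernel as a Gaussian convolution, apply Jensen's inequality, pass to polar coordinates, and minimize an entropy on each sphere. In the arXiv version the Jensen step is strict even at the uniform law, so it requires a further normalization by the smoothed uniform density. Our proof stays on the sphere, and every step is an equality at the uniform law.

**Maximum diversity.** The work closest to our main step is that of Leinster and Roff (2021), which extends Leinster and Meckes (2016). In their language, the quantity $\int g\,\mathrm d\mu$ in Lemma 1 is a diversity of order zero, and Willerton (2012) calls it spread. The bound we obtain for it also follows from their maximization theorem and positive definiteness, so we claim only the direct derivation. The tools in that derivation are old. The symmetrization is the one in Schur's test. Reciprocal-degree weights are a known way to deduce the Caro–Wei bound for graphs from the theorem of Motzkin and Straus (1965).

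**Classical estimates.** The conditional variance form of maximal correlation goes back at least to Rényi (1959). The exponential moment bound in Lemma 2 is classical, and is the symmetric Beta case in Marchal and Arbel (2017). We derive it by the sign averaging familiar from the Khintchine and Hoeffding inequalities. Its conversion to an entropy bound is the easy half of the Donsker–Varadhan formula, which Betser et al. also use. The projection limit in Corollary 1 is the Maxwell–Poincaré theorem (see Diaconis and Freedman, 1987), with its usual proof.

## 3 Setup

**Data and views.** Let $X_0$ be a random element of a standard Borel space $\mathcal X$. Given $X_0$, the views $X$ and $Y$ are drawn independently from one augmentation channel $\mathcal A(\cdot\mid X_0)$. Their common law $p_X$ is nonatomic.

**Encoders.** An encoder is a Borel map $f:\mathcal X\to\mathbb R^d$, with $d\ge2$. Put $\hat f=f/\|f\|$, using a fixed unit vector where $f=0$. The law $\mu$ of $\hat f(X)$ is the *angular law* of $f$. Since $p_X$ is nonatomic, every probability law on $\mathbb S^{d-1}$ is an angular law. We write $m(\mu)$ for the mean of $\mu$ and $\sigma$ for the uniform law.

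**Population InfoNCE.** For a fixed inverse temperature $\alpha>0$, the loss is
$$
\mathcal L(f)=\Phi(\mu)-\alpha\,\mathbb E[\hat f(X)\cdot\hat f(Y)],
\qquad
\Phi(\mu)=\mathbb E_{u\sim\mu}\log\mathbb E_{v\sim\mu}e^{\alpha u\cdot v}.
$$
Let $\mathrm{Align}(\mu)$ be the supremum of $\mathbb E[\hat f(X)\cdot\hat f(Y)]$ over encoders with angular law $\mu$.

### 3.1 Alignment bound

The mildness of the augmentation is
$$
\eta_2=\sup_{\varphi}\frac{\mathrm{Var}\big(\mathbb E[\varphi(X)\mid X_0]\big)}{\mathrm{Var}\big(\varphi(X)\big)}\in[0,1],
$$
where $\varphi$ ranges over functions in $L^2(p_X)$ with positive variance.

**Proposition 1 (Alignment).** *Every law $\mu$ on $\mathbb S^{d-1}$ satisfies*
$$
\mathrm{Align}(\mu)\le\eta_2+(1-\eta_2)\|m(\mu)\|^2 .
$$

*Proof.* Let $f$ have angular law $\mu$, and put $u=\hat f(X)$, $v=\hat f(Y)$ and $m=m(\mu)$. Given $X_0$, the vectors $u$ and $v$ are independent with the same mean. Hence
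$$
\mathbb E[u\cdot v]=\mathbb E\big\|\mathbb E[u\mid X_0]\big\|^2
=\|m\|^2+\sum_i\mathrm{Var}\big(\mathbb E[u_i\mid X_0]\big)
\le\|m\|^2+\eta_2\sum_i\mathrm{Var}(u_i).
\tag{1}
$$
The last sum equals $1-\|m\|^2$, because $\|u\|=1$. ∎

## 4 Gaussianity from InfoNCE

Betser et al. treat two regimes. In the first, alignment is held constant and only $\Phi$ matters. In the second, which is the setting of their main theorem, alignment varies and a regularizer is added. Both rest on Lemma 1.

### 4.1 Gaussian projections at fixed alignment

**Lemma 1 (Uniformity).** *Every law $\mu$ on $\mathbb S^{d-1}$ satisfies $\Phi(\mu)\ge\Phi(\sigma)$.*

*Proof.* By rotation invariance, $\int e^{\alpha u\cdot v}\sigma(\mathrm dv)$ has the same value $Z$ for all unit vectors $u$, and $\Phi(\sigma)=\log Z$. Define
$$
K(u,v)=\frac{e^{\alpha u\cdot v}}{Z},\qquad
g(u)=\frac1{\int K(u,v)\,\mu(\mathrm dv)},\qquad
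\nu=g\mu-\sigma .
$$
The function $g$ is positive and continuous, so $\nu$ is a finite signed measure. The exponential series converges uniformly, and $(u\cdot v)^n=u^{\otimes n}\cdot v^{\otimes n}$. Therefore
$$
\iint K\,\mathrm d\nu\,\mathrm d\nu
=\frac1Z\sum_{n\ge0}\frac{\alpha^n}{n!}\Big\|\int u^{\otimes n}\,\nu(\mathrm du)\Big\|^2\ge0 .
\tag{2}
$$
Expand the left side, using $\int K(u,v)\,\sigma(\mathrm dv)=1$:
$$
\begin{aligned}
0&\le\iint K(u,v)\,g(u)g(v)\,\mu(\mathrm dv)\mu(\mathrm du)-2\int g\,\mathrm d\mu+1\\
&\le\iint K(u,v)\,g(u)^2\,\mu(\mathrm dv)\mu(\mathrm du)-2\int g\,\mathrm d\mu+1\\
&=\int(1-g)\,\mathrm d\mu\\
&\le-\int\log g\,\mathrm d\mu=\Phi(\mu)-\Phi(\sigma).
\end{aligned}
\tag{3}
$$
The second line uses $2g(u)g(v)\le g(u)^2+g(v)^2$ and the fact that $K$ is positive and symmetric. In the third, integrating over $v$ cancels one factor of $g(u)$. The fourth uses $\log g\le g-1$. ∎

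The lemma gives the plateau results of Betser et al. (their Corollary 1 and Proposition 2). We include in the statement the feasibility condition from their Appendix C.1.

**Corollary 1 (Fixed alignment).** *For each $d$, consider a class of encoders that all have the same alignment, one of which has angular law $\sigma$. Then every minimizer $f$ of $\mathcal L$ in the class has angular law $\sigma$. For fixed $k$ and any $k\times d$ matrices $P_d$ with orthonormal rows,*
$$
\sqrt d\,P_d\hat f(X)\Rightarrow\mathcal N(0,I_k)\qquad(d\to\infty).
$$
*If also $\|f(X)\|\to r_0\in(0,\infty)$ in probability, then $\sqrt d\,P_df(X)\Rightarrow\mathcal N(0,r_0^2I_k)$.*

Appendix A gives the proof. The main theorem does not use this corollary.

### 4.2 Gaussian representations under regularization

For $\beta\ge0$, the regularized objective is
$$
\tilde J(\mu)=\Phi(\mu)-\alpha\,\mathrm{Align}(\mu)+\beta\,\mathrm{KL}(\mu\|\sigma),
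$$
with the convention $0\cdot\infty=0$. Let $\delta=\eta_2-\mathrm{Align}(\sigma)$, which is nonnegative by Proposition 1. The asymptotic part of the theorem uses Assumption 3 of Betser et al.

**Assumption 1.** *$\alpha\delta\to0$ as $d\to\infty$.*

Alignment can exceed $\eta_2$ only if the mean is nonzero. The next lemma shows what a nonzero mean costs in entropy.

**Lemma 2 (Entropy).** *Every law $\mu$ on $\mathbb S^{d-1}$ satisfies $\mathrm{KL}(\mu\|\sigma)\ge\frac d2\|m(\mu)\|^2$.*

*Proof.* We may assume the divergence is finite, so that $\mu$ has a density $h$ with respect to $\sigma$. Put $t=d\,m(\mu)$. Both sides are unchanged by rotating $\mu$, so we may also assume $t=(s,\dots,s)$. Then $s^2=d\|m(\mu)\|^2=t\cdot m(\mu)$.

The law $\sigma$ is invariant under sign changes of the coordinates. Averaging over them gives
$$
\mathbb E_\sigma e^{t\cdot u}=\mathbb E_\sigma\prod_i\cosh(su_i)\le\mathbb E_\sigma\prod_i e^{s^2u_i^2/2}=e^{s^2/2}.
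$$
By Jensen's inequality,
$$
s^2-\mathrm{KL}(\mu\|\sigma)=\mathbb E_\mu\log\frac{e^{t\cdot u}}{h(u)}\le\log\mathbb E_\sigma e^{t\cdot u}\le\frac{s^2}2 .
$$
Thus $\mathrm{KL}(\mu\|\sigma)\ge s^2/2$. ∎

**Theorem 1.** *Let $d\ge2$ and $\beta\ge\beta_*:=2\alpha(1-\eta_2)/d$. Then*
$$
0\le\tilde J(\sigma)-\inf_\mu\tilde J(\mu)\le\alpha\delta .
\tag{4}
$$
*In particular, take $C=1/2$ and $\beta\ge\beta_0:=\dfrac{\alpha(1-\eta_2)}{C(d-1)}$. Then:*

- *If Assumption 1 holds, $\tilde J(\sigma)-\inf_\mu\tilde J(\mu)\to0$ as $d\to\infty$.*
- *If $\mathrm{Align}(\sigma)=\eta_2$, the law $\sigma$ minimizes $\tilde J$.*

*The threshold $\beta_0$ tends to $0$ as $d\to\infty$.*

*Proof.* For every $\mu$, Proposition 1 and Lemma 2 give
$$
\alpha\,\mathrm{Align}(\mu)\le\alpha\eta_2+\alpha(1-\eta_2)\|m(\mu)\|^2\le\alpha\eta_2+\beta\,\mathrm{KL}(\mu\|\sigma).
$$
Hence, by Lemma 1,
$$
\tilde J(\mu)\ge\Phi(\mu)-\alpha\eta_2\ge\Phi(\sigma)-\alpha\eta_2=\tilde J(\sigma)-\alpha\delta .
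$$
This proves (4). The remaining claims follow because $\beta_*\le\beta_0\le2\alpha/(d-1)$. ∎

This completes the proof of Theorem 1 of Betser et al. The elementary estimates lose nothing in the constant.

**Proposition 2 (Sharpness).** *Fix $d\ge2$, $\eta\in[0,1)$ and $0\le c<2/d$. There is a channel with $\eta_2=\mathrm{Align}(\sigma)=\eta$ such that, for all large $\alpha$ and $\beta=c\alpha(1-\eta)$, the law $\sigma$ does not minimize $\tilde J$. Consequently, Theorem 1 fails for every universal constant $C>1/2$.*

The example is in Appendix B.1.

We finish with the consequence for unnormalized representations. Let $B$ be $\mathbb R^d$ or a closed ball of positive radius about $0$. For $\lambda>0$, let $\gamma$ be the law with density proportional to $e^{-\lambda\|z\|^2}\mathbf 1_B(z)$. For a $B$-valued encoder $f$, let $\rho_f$ be the law of $f(X)$, and set
$$
J(f)=\mathcal L(f)+\beta\,\mathrm{KL}(\rho_f\|\gamma).
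$$

**Corollary 2 (Gaussian optimality).** *If $\beta\ge\beta_*$, then*
$$
\inf_{f:\ \rho_f=\gamma}J(f)\le\inf_fJ(f)+\alpha\delta .
$$
*In particular, if $B=\mathbb R^d$ and $\mathrm{Align}(\sigma)=\eta_2$, then restricting to encoders with law $\mathcal N(0,(2\lambda)^{-1}I_d)$ does not change the infimum of $J$.*

This recovers Corollary 2 of Betser et al. Appendix B.2 gives the proof.

## 5 Discussion and Conclusion

We proved the regularized Gaussianity theorem by three direct computations. The table shows what each one replaces.

| Term | Earlier proof | This proof |
|---|---|---|
| Uniformity | Wang–Isola theorem, via compactness, perturbation and energy minimization | Expansion of one square |
| Entropy | Lévy's isoperimetric inequality, conversion of tail bounds to exponential moments, Donsker–Varadhan formula | Average over signs, then Jensen's inequality |
| Alignment | Two characterizations of maximal correlation, its data-processing inequality, Cauchy–Schwarz | Conditioning on $X_0$ |

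Neither lemma can be avoided, because the theorem essentially contains both. When $X=Y=X_0$ we have $\eta_2=1$, and letting $\beta\downarrow0$ gives Lemma 1 for all laws of finite divergence. Letting $\alpha\to\infty$ in (5) below gives Lemma 2 for all bounded densities.

The scope of the theorem is unchanged. It describes population optima under an alignment assumption, and makes no claim that training reaches them.

## References

M. Ahnouch and L. Elaachak. Whitening inverts the hierarchy: What the norm of a whitened embedding measures. arXiv:2609.23117, 2026.

R. Betser, E. Gofer, M. Y. Levi and G. Gilboa. InfoNCE induces Gaussian distribution. *ICLR*, 2026. arXiv:2602.24012.

P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'IHP Probabilités et Statistiques*, 23(S2):397–423, 1987.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

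T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18(3):88, 2016. arXiv:1512.06314.

T. Leinster and E. Roff. The maximum entropy of a metric space. *Quarterly Journal of Mathematics*, 72, 2021. arXiv:1908.11184.

J. Lu and S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.

O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22(54):1–14, 2017.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

A. Rényi. On measures of dependence. *Acta Mathematica Hungarica*, 10:441–451, 1959.

T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020. arXiv:2005.10242.

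S. Willerton. Spread: a measure of the size of metric spaces. arXiv:1209.2300, 2012.

R. Zhao, Y. Chen, J. Zhang, Z. Zou and T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

## Appendix overview

Appendix A proves Corollary 1. Appendix B proves Proposition 2 and Corollary 2. Theorem 1 depends on neither appendix.

## A Fixed alignment: proof of Corollary 1

Within the class, $\mathcal L$ differs from $\Phi$ by a constant. By Lemma 1, the angular law $\mu$ of a minimizer satisfies $\Phi(\mu)=\Phi(\sigma)$, so equality holds throughout (3).

Equality in the last line forces $g=1$ $\mu$-almost everywhere, and hence $\nu=\mu-\sigma$. Equality in the first line, together with (2), shows that all moments of $\nu$ vanish. Polynomials are uniformly dense in the continuous functions on the sphere, so $\mu=\sigma$.

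Let $G\sim\mathcal N(0,I_d)$, so that $G/\|G\|\sim\sigma$. Then $\sqrt d\,P_d\hat f(X)$ has the same law as $(\sqrt d/\|G\|)\,P_dG$. Here $P_dG\sim\mathcal N(0,I_k)$, and $\|G\|^2/d\to1$ in probability by the law of large numbers. Slutsky's theorem gives the first limit. Applying it again to $f(X)=\|f(X)\|\hat f(X)$ gives the second. ∎

## B Proofs for the regularized objective

### B.1 Proof of Proposition 2

Let $X_0$ be uniform on $[0,1]$. Independently for each view, keep $X_0$ with probability $\sqrt\eta$, and otherwise draw a fresh uniform point. For every $\varphi\in L^2(p_X)$,
$$
\mathbb E[\varphi(X)\mid X_0]=\sqrt\eta\,\varphi(X_0)+(1-\sqrt\eta)\,\mathbb E\varphi(X),
$$
which has variance $\eta\,\mathrm{Var}(\varphi(X))$. Thus $\eta_2=\eta$, and (1) is an equality for every encoder. In particular, $\mathrm{Align}(\sigma)=\eta$.

Suppose $\mu$ has density at most $M$ with respect to $\sigma$. Then $\int K(u,v)\,\mu(\mathrm dv)\le M$, so $\Phi(\mu)-\Phi(\sigma)\le\log M$. For $\beta=c\alpha(1-\eta)$ with any $c\ge0$, it follows that
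$$
\tilde J(\mu)-\tilde J(\sigma)\le\log M-\alpha(1-\eta)\Big(\|m(\mu)\|^2-c\,\mathrm{KL}(\mu\|\sigma)\Big).
\tag{5}
$$

Take the density $1+\varepsilon u_1$ with $0<\varepsilon<1$, and $M=2$. Since $\mathbb E_\sigma u=0$ and $\mathbb E_\sigma[uu^\top]=I_d/d$,
$$
\|m(\mu)\|^2=\frac{\varepsilon^2}{d^2},\qquad
\mathrm{KL}(\mu\|\sigma)=\frac{\varepsilon^2}{2d}+O(\varepsilon^3).
$$
If $c<2/d$, we can fix $\varepsilon$ so small that the bracket in (5) is positive. Then $\tilde J(\mu)<\tilde J(\sigma)$ for all large $\alpha$.

Finally, if $C>1/2$, then $c=1/(C(d-1))$ is less than $2/d$ for large $d$. ∎

### B.2 Proof of Corollary 2

We use two textbook facts. First, KL divergence does not increase when both laws are pushed forward by the same measurable map. Second, any two nonatomic probability measures on standard Borel spaces are related by a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41).

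**Step 1: lower bound.** Normalization sends $\rho_f$ to $\mu$ and $\gamma$ to $\sigma$. The first fact and (4) therefore give
$$
J(f)\ge\tilde J(\mu)\ge\tilde J(\sigma)-\alpha\delta
$$
for every $B$-valued encoder $f$.

**Step 2: encoders with law $\gamma$.** Fix $\varepsilon>0$. Choose $f_0$ with angular law $\sigma$ and alignment at least $\mathrm{Align}(\sigma)-\varepsilon$. Partition the sphere into finitely many Borel sets $S_j$ of diameter at most $\varepsilon$, and put
$$
E_j=\hat f_0^{-1}(S_j),\qquad
B_j=\{z\in B\setminus\{0\}:z/\|z\|\in S_j\}.
$$
Then $p_X(E_j)=\sigma(S_j)=\gamma(B_j)$. Whenever this mass is positive, the second fact gives a Borel map $E_j\to B_j$ that carries $p_X|_{E_j}$ to $\gamma|_{B_j}$. Join these maps into an encoder $f$, and set $f=0$ on the remaining null set.

Now $\rho_f=\gamma$, and $\|\hat f-\hat f_0\|\le\varepsilon$ holds $p_X$-almost everywhere. Both views have law $p_X$, so the alignments of $f$ and $f_0$ differ by at most $2\varepsilon$. Hence $J(f)\le\tilde J(\sigma)+3\alpha\varepsilon$. Letting $\varepsilon\downarrow0$ and combining with Step 1 proves the corollary. ∎
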